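# One Standard Error of Pessimism: A Phase Transition in Stochastic Generative Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative optimizer with noisy scores can keep its candidates in a priority queue and repeatedly evaluate and revise the top one. We determine which priorities make this work. Under Gaussian noise one number, the *load* of the queue, separates polynomial from exponential search time. At any constant rate of new candidates, both the empirical mean and the upper confidence bound are on the exponential side. For the priority "mean minus $z$ standard errors", the load is finite exactly when $z>1$, and we find the exact running-time exponents on both sides of the transition. The critical case gives an algorithm: rank by the sample mean minus the sample standard error. This queue needs no embedding and no knowledge of the noise level or of the optimizer. It is nevertheless optimal among all search algorithms up to logarithmic factors.

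## 1 Introduction

Generative optimization improves a prompt, an agent or a piece of code by asking a language model for revisions and scoring them. With noisy scores, the search must decide which candidate deserves the next evaluation and the next revision. POLCA (Ren et al., 2026) makes this decision with a priority queue. Its implementation ranks by the empirical mean, and its analysis ranks by an upper confidence bound (UCB). An embedding filter, the $\varepsilon$-Net, limits the queue to $N_\varepsilon$ programs.

Suppose mean rewards lie in $[0,B]$, the noise level is $\sigma$, and a revision gains $\gamma$ with probability $\delta$. Ren et al. bound the number of suboptimal UCB selections in $T$ rounds by
$$O\Big(\Big(\frac{B}{\gamma\delta}+\frac{\sigma^2N_\varepsilon}{\gamma^2}\Big)\log T\Big).$$
Here $N_\varepsilon$ can be exponential in the embedding dimension. They list the choice of priority and the need to know $\sigma$ among their limitations. They also argue that noise makes an embedding necessary, although their theorem is only an upper bound.

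To see what can go wrong, consider a mediocre prompt with a lucky first score. It rises to the top of the queue and is revised while it stays there. Each revision has its own chance to be lucky. If luck reproduces faster than re-evaluation removes it, the top of the queue is occupied forever by newcomers, and small real improvements are never confirmed.

In this work we make that picture exact.

- **A criterion.** For general priorities, the search time is polynomial in $1/\gamma$ when an explicit load is below one, and exponential when it is above one (Theorem 1). The exponential bound covers both priorities of POLCA, even with an $\varepsilon$-Net in high dimension (Corollary 2).
- **A phase diagram.** For confidence-bound priorities, we find the running-time exponent as a function of the confidence multiplier and the admission rate (Theorem 3).
- **An optimal priority.** Subtracting one sample standard error finds a near-optimal program in $\tilde O(B\sigma^2/(\delta\gamma^3))$ rounds, with the horizon as the only input (Theorem 4). No algorithm improves on this by more than logarithmic factors (Proposition 5).

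The usual advice from bandit theory is therefore reversed. When selection also creates new candidates, the priority should be pessimistic, and the right amount of pessimism is a universal constant.

## 2 Problem Setup

**Problem Formulation.** Each program $\theta$ has a mean reward $\mu(\theta)\in[0,B]$. An evaluation returns $\mu(\theta)+\xi$, where the noise $\xi$ is drawn afresh. It has mean zero and variance $\sigma_\theta^2\le\sigma^2$, and its law may depend on $\theta$. Given a seed program, the optimizer returns a child. It may use the whole observed history to do so.

**Evaluation and Objective.** A program is *near-optimal* if $\mu(\theta)>B-\gamma$, and *suboptimal* otherwise. Let $\tau$ be the number of rounds until a near-optimal program is generated. Let $R_T$ be the number of rounds $t\le T$ that select a suboptimal program. We work in the noisy regime $2\gamma\le\sigma\le B$. A *Gaussian instance* has $N(0,1)$ noise for every program, so that $\sigma=1$.

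## 3 Algorithm

As in the analysis of Ren et al., the queue selects one program per round.

> **Algorithm 1: queue with priority $I$ and admission rate $p$**
>
> 1. Evaluate the initial program once and insert it.
> 2. For $t=1,2,\dots$:
>    - Select a program $A_t$ of highest priority.
>    - Evaluate $A_t$ once and update its priority.
>    - With probability $p$, request a child of $A_t$, evaluate it once, and insert it as a new entry.

**Admission Rate.** The value $p=1$ gives the unfiltered queue. Smaller values slow its growth without inspecting the programs.

**Priorities.** A program with rewards $r_1,\dots,r_n$ has priority $I_n(r_1,\dots,r_n)$. We require that adding a constant to all rewards adds that constant to the priority. With $\bar r_n$ the sample mean and $\hat s_n^2$ the unbiased sample variance, our main examples are
$$I_n^z=\bar r_n-\frac{z\sigma}{\sqrt n},\qquad\qquad I_n^{\rm SE}=\bar r_n-\frac{\hat s_n}{\sqrt n}\quad(I_1^{\rm SE}=r_1).$$
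The choice $z=0$ is the empirical mean, and $z<0$ is optimistic.

## 4 Theoretical Analysis

We use the assumption of Ren et al. on the optimizer, with $\delta\in(0,1)$.

**Assumption 1 (Strict improvement).** Conditionally on the past, a child $\theta'$ of a suboptimal seed $\theta$ satisfies $\mu(\theta')>\mu(\theta)+\gamma$ with probability at least $\delta$.

Let $T^*(\gamma)$ be the supremum of $\mathbb E\tau$ over Gaussian instances satisfying Assumption 1. Limits are taken as $\gamma\to0$ with $B$ and $\delta$ fixed.

From now on, $I_n$ without arguments means the priority applied to pure noise $\xi_1,\dots,\xi_n$. Put
$$F_n=\min_{k\le n}I_k,\qquad F=\inf_kI_k,\qquad \rho=p\sum_{n\ge1}\mathbb P(F_n>0).$$
We call $\rho$ the **load**. It is the admission rate times the expected length of a newcomer's initial run of being overrated.

A priority is *regular* if, under Gaussian noise, $\mathbb E I_n^4\le Cn^{-2}$ and $\mathbb P(F>-u)\ge cu^C$ for $0<u\le1$, for some $c,C>0$. Both examples above are regular, as Appendices A.4 and A.5 show.

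**Theorem 1 (Load criterion).** Fix a regular priority and $p\in(0,1]$.

(a) If $\rho<1$, then $T^*(\gamma)\le\gamma^{-C}$ for some $C$.

(b) If $\rho>1$, then there are $c>0$ and Gaussian instances on which $\mathbb P(\tau\le e^{c/\gamma})\to0$.

Part (b) holds even for an optimizer that improves its seed 99% of the time.

**Corollary 2.**

(a) The load of $I^z$ is finite if and only if $z>1$. For each $p$ there is a threshold $z_*(p)>1$ such that $\rho>1$ below it and $\rho<1$ above it. Moreover $z_*(p)\downarrow1$ as $p\downarrow0$.

(b) Replace the admission coin by an $\varepsilon$-Net with $\varepsilon\le1$, which admits a child exactly when it is more than $\varepsilon$ away from every stored program. There are Gaussian instances, with $\mu$ a 1-Lipschitz function of a bounded embedding in $\mathbb R^{d+1}$, on which the empirical mean needs $\exp(c\min\{d,1/\gamma\})$ rounds. This holds with probability tending to one as $\min\{d,1/\gamma\}\to\infty$. For $\delta\le1/130$, the UCB priority $\bar r_n+2\sqrt{\log(T)/n}$ of Ren et al. also fails for every horizon $T$ up to this bound.

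We next let the admission rate shrink with $\gamma$. Let $\nu=\nu(z)$ be the smallest positive root of $\nu\mapsto D_\nu(z)$, where $D_\nu$ is the parabolic cylinder function. It is strictly increasing in $z$, with $\nu(0)=1$, $\nu(1)=2$ and $\nu(\sqrt3)=3$.

**Theorem 3 (Phase diagram).** Use $I^z$ with a rate $p\to0$ such that $p=\gamma^{a+o(1)}$, where $a\ge0$.

(a) If $a>2-\nu$, then $T^*(\gamma)=\gamma^{-(1+a+\nu)+o(1)}$.

(b) If $a<2-\nu$, then $\log T^*(\gamma)=\gamma^{-\left(1-\frac a{2-\nu}\right)+o(1)}$.

Both lower bounds hold for $\tau$ itself with probability tending to one.

For $z<1$, the exponent approaches 3 when $p$ is tuned to just below $\gamma^{2-\nu}$. A polynomially larger rate makes the search superpolynomial, so good tuning requires knowing $\gamma$. For $z>1$, the exponent always exceeds 3. The two regimes meet at $z=1$, where we obtain a non-asymptotic result for general noise.

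**Theorem 4 (One standard error).** Suppose every program's noise satisfies $\mathbb E\xi^4\le K\sigma_\theta^4$. With priority $I^{\rm SE}$, for all $p$ and $T$,
$$\mathbb E R_T\le C_K\Big(pT\log\frac\sigma\gamma+\frac{B\sigma^2}{p\,\delta\gamma^3}\Big),$$
where $C_K$ depends only on $K$. In particular, take $T\ge3$ and $p=1/\log^2T$, and return the program $\hat\theta$ selected in a uniformly random round. Then
$$\mathbb P\big(\mu(\hat\theta)\le B-\gamma\big)\le C_K\Big(\frac1{\log T}+\frac{B\sigma^2\log^2T}{\delta\gamma^3\,T}\Big).$$

The first term is the time spent on lucky programs, and the second is the time spent climbing. The algorithm uses none of $\sigma,\gamma,\delta,B,K$, and the bound does not involve the program space. If rewards are only known to lie in $[0,B]$, adding independent $N(0,B^2/4)$ noise ensures $K\le5$ and $\sigma\le B$.

The following benchmark shows that the climbing cost cannot be avoided.

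**Proposition 5.** Let $\delta\le1/12$ and let $\gamma$ be sufficiently small. There is a Gaussian instance on which every algorithm using at most $cB/(\delta\gamma^3\log(1/\gamma))$ proposals and evaluations generates a near-optimal program with probability at most $1/2$. The constant $c$ is absolute.

The table summarizes the results for $p=\log^{-2}(1/\gamma)$. All proofs are in Appendix A.

| Priority | Worst-case number of rounds |
|---|---|
| $I^z$ with $z<1$, including the mean and optimism | $\exp(\gamma^{-1+o(1)})$ |
| **Mean minus one standard error** | $\gamma^{-3+o(1)}$, which is optimal |
| $I^z$ with $z>1$ | $\gamma^{-1-\nu(z)+o(1)}$, with $\nu(z)>2$ |

## 5 Related Work

**Generative Search under Noise.** The model and the queue come from Ren et al. (2026). Fackeldey and Schütte (2026) handle noise by replicating evaluations to certify progress. Acharya et al. (2026) give beam-search rates under a coverage assumption. X. Li (2026) studies the stationary behaviour of noisy keep-if-better search. These works do not classify the priorities of a queue that keeps re-evaluating its members.

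**Bandits with Many Arms.** Finding one good arm in a fixed reservoir is the biased-coin problem (Chandrasekaran and Karp, 2014). Jamieson et al. (2016) solve it adaptively up to logarithms. The cost $\sigma^2/(\delta\gamma^2)$ per improvement is familiar from that work. Our use of the running minimum of an index follows Weber (1992), and the boundary-crossing analyses of greedy selection by Bayati et al. (2020) and Z. Li et al. (2025). In our setting the selected arm also generates the next arm, and this feedback causes the exponential slowdown. The proofs also adapt drift analysis (He and Yao, 2001) and branching arguments for populations (Lehre, 2010).

**Square-Root Boundaries.** The critical constant 1 appears for two-sided exit times in Blackwell and Freedman (1964); see also Breiman (1967). The one-sided exponent $\nu(z)$ is due to Uchiyama (1980) for Brownian motion and to Denisov et al. (2025) for random walks. We use the latter result. For Theorem 4 we prove a uniform estimate for the Student statistic, using its classical relation to self-normalized sums (Efron, 1969).

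## 6 Conclusion

A noisy priority queue succeeds or fails according to its load. The empirical mean and UCB need admission to be restricted at a rate tied to the unknown improvement size. Subtracting one standard error removes this dependence, and gives a nearly optimal search with no embedding.

**Limitations.** Theorems 1 and 3 assume Gaussian noise and do not treat the boundary cases $\rho=1$ and $a=2-\nu$. Logarithmic factors separate Theorem 4 from Proposition 5. Theorem 4 controls the returned program and does not give logarithmic cumulative regret. The results are worst-case, concern one selection per round, and have not been tested with language models.

## References

- A. Acharya et al. (2026). SPLICE: Structured prompt local iterative combinatorial evolution. arXiv:2611.18883.
- M. Bayati, N. Hamidi, R. Johari, K. Khosravi (2020). Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*.
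- D. Blackwell, D. Freedman (1964). A remark on the coin tossing game. *Ann. Math. Statist.* 35.
- L. Breiman (1967). First exit times from a square root boundary. *Fifth Berkeley Symposium*.
- K. Chandrasekaran, R. Karp (2014). Finding a most biased coin with fewest flips. *COLT*.
- D. Denisov, A. Sakhanenko, S. Terveer, V. Wachtel (2025). Random walks with square-root boundaries: the case of exact boundaries $g(t)=c\sqrt{t+b}-a$. arXiv:2501.04554.
- B. Efron (1969). Student's t-test under symmetry conditions. *JASA* 64.
- K. Fackeldey, C. Schütte (2026). Closed-loop generative selection: convergence, memory, and noisy oracles. arXiv:2607.22211.
- J. He, X. Yao (2001). Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence* 127.
- K. Jamieson, D. Haas, B. Recht (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
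- P. K. Lehre (2010). Negative drift in populations. *PPSN*.
- X. Li (2026). Verifier noise is a temperature. arXiv:2611.09699.
- Z. Li, W. Fan, L. J. Hong (2025). The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. *Management Science*.
- X. Ren, A. Nie, T. Xie, C.-A. Cheng (2026). POLCA: Stochastic generative optimization with LLM. arXiv:2603.14769.
- K. Uchiyama (1980). Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete* 54.
- R. Weber (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2.

## Appendix A: Full Proof of Section 4

### A.1 Notations and the Technical Lemmas

Constants $c,C$ may change from line to line and never depend on $\gamma$. We use two standard facts.

- Sample means and unbiased sample variances are reverse martingales, so Doob's inequalities control their suprema over $k\ge n$.
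- Increasing events of independent variables are positively correlated (Harris's inequality).

In particular, if the priority is nondecreasing in each reward, then for $u>0$ and any $N$,
$$\mathbb P(F>-u)\ge\mathbb P(F_N>0)\,\mathbb P\big(\inf_{n>N}I_n>-u\big).\tag{1}$$

**Floors.** Draw each program's whole noise sequence at its birth, and use the filtration that reveals these sequences. The optimizer never sees unused noise, so Assumption 1 still holds in this filtration.

A program's *floor* is $\mu+F$, the infimum of its priorities. Let $H_t$ be the largest floor after round $t$. Then $H_t$ is nondecreasing, and the program selected in round $t$ has priority at least $H_{t-1}$.

A child born in round $t$ has *margin* $u=\mu-H_{t-1}$, and it raises $H$ by $(u+F)^+$. For its noise law, define
$$g(u)=\mathbb E(u+F)^+,\qquad b_\Delta(u)=\sum_n\mathbb P(F_n\ge-u,\ I_n>\Delta).$$
Note that $g(u)\ge\frac u2\mathbb P(F>-\frac u2)$ for $u>0$.

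Suppose $\mathbb EI_n^4\le C\sigma^4/n^2$. Then $I_n\to0$ almost surely and $\mathbb E\sup_n|I_n|\le C\sigma$. Hence $H_t\le B$, and
$$\mathbb E\sum_{\text{children}}g(u)=\mathbb E(H_\infty-H_0)\le CB.\tag{2}$$
Call round $t$ *stale* if $\mu(A_t)<H_{t-1}-\Delta$.

**Lemma 6 (Progress).** Suppose every program satisfies the moment bound above and $b_\Delta\le\ell+\ell'g$. For every bounded stopping time $T$,
$$\mathbb E\,\#\{\text{stale rounds }t\le T\}\le p\ell\,\mathbb ET+C(B\ell'+\sigma^2/\Delta^2).\tag{3}$$
If $\Delta=\gamma/2$ and every program has $g(\gamma/2)\ge g_*$, then
$$\mathbb ER_T\le p\ell\,\mathbb ET+\Gamma,\qquad\Gamma=C\Big(B\ell'+\frac{\sigma^2}{\gamma^2}+\frac B{p\delta g_*}\Big).\tag{4}$$
If also $p\ell<1$, then $\mathbb E\tau\le\Gamma/(1-p\ell)$.

*Proof.* Suppose a child of margin $u$ is selected when it has $n$ evaluations. It was also selected with each of $1,\dots,n-1$ evaluations, so $F_n\ge-u$. If the round is stale, then also $I_n>\Delta$. The child therefore causes at most $b_\Delta(u)$ stale rounds in expectation.

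The expected number of children is $p\,\mathbb ET$. The initial program causes at most $\sum_n\mathbb P(I_n>\Delta)\le C\sigma^2/\Delta^2$ stale rounds in expectation. Together with (2), this gives (3).

A suboptimal round that is not stale produces a child of margin above $\gamma/2$ with probability at least $p\delta$. Its conditional expected increase of $H$ is thus at least $p\delta g_*$. By (2) there are at most $CB/(p\delta g_*)$ such rounds in expectation, which gives (4).

Finally, take $T=\tau\wedge n$, for which $R_T=T$, and let $n\to\infty$. ∎

**The reset instance.** Let $L=\lceil B/\gamma\rceil-1$ and $w=B/L\in(\gamma,2\gamma]$. A program of level $j\in\{0,\dots,L\}$ has mean $jw$ and Gaussian noise. The initial level is 0. A child of a program of level $j<L$ has level $j+1$ with probability $\delta$, and level 0 otherwise. Assumption 1 holds, and only level $L$ is near-optimal.

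Let $\Lambda_t$ be the highest level after round $t$, so that $\Lambda_t\le t$. Put
$$m(h)=\sum_n\mathbb P(F_n>h).$$
Let $Z_t=\#\{n:F_n>h\}$ for the child born in round $t$, and $Z_t=0$ if there is none. The $Z_t$ are i.i.d. with mean $pm(h)$.

**Lemma 7 (Congestion).** Let $0<\eta<h$. Suppose $\lambda=p\delta\,m(h-\eta)<1$ and $J=\lfloor\min\{\eta,B\}/w\rfloor\ge2$. On the reset instance, for all $k,T\ge1$,
$$\mathbb P(\tau\le T)\le\mathbb P(\exists t\ge k:\ Z_1+\dots+Z_t\le t)+\mathbb P(\Lambda_k\ge J/2)+T\lambda^{J/2-1}.$$

*Proof.* Suppose round $t+1$ selects a priority at most $h$. Then every current priority is at most $h$. Since means are nonnegative, the child of round $s\le t$ has already been selected at least $Z_s$ times. Hence $Z_1+\dots+Z_t\le t$. Outside the first event, every round after $k$ therefore selects a priority above $h$.

Now work on $\{\Lambda_k<J/2\}$. Stop after round $T$, or just before a round after $k$ selects a priority at most $h$. Let $N_j$ count the programs of level $j$ born before stopping.

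For $\lceil J/2\rceil\le j<J$, each such program is selected at most $\#\{n:jw+F_n>h\}$ times. Given the past at its birth, this count has mean at most $m(h-\eta)$. Each selection produces a program of level $j+1$ with probability $p\delta$. So $\mathbb EN_{j+1}\le\lambda\,\mathbb EN_j$.

Since $N_{\lceil J/2\rceil}\le T$, we get $\mathbb P(N_J\ge1)\le T\lambda^{J/2-1}$. Reaching level $L$ requires reaching level $J$. ∎

### A.2 Proof of Theorem 1

By shift equivariance, $F_n$ equals $\bar\xi_n$ plus a function of the residuals $\xi_i-\bar\xi_n$. For Gaussian noise these are independent of $\bar\xi_n$. So $F_n$ has a density bounded by $\sqrt n$. With the moment bound, this shows that $m$ is finite and continuous on $(0,\infty)$, that $m(\infty)=0$, and that $pm(0+)=\rho$.

(a) Take $\Delta=\gamma/2$. For $u\le0$ we have $b_\Delta(u)\le m(0)$. For $u>0$, the inequality $\min\{x,y\}\le x^{1/5}y^{4/5}$ gives
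$$b_\Delta(u)\le m(0)+\sum_n\min\{u\sqrt n,\ Cn^{-2}\gamma^{-4}\}\le m(0)+Cu^{1/5}\gamma^{-16/5}.$$
Thus $b_\Delta(u)\le\ell:=(1+\rho)/(2p)$ whenever $u\le c\gamma^{16}$. For larger $u$, we have $b_\Delta(u)\le C\gamma^{-2}$, and regularity gives $g(u)\ge\gamma^C$. Lemma 6 applies with $p\ell<1$ and with $\ell'$ and $1/g_*$ polynomial in $1/\gamma$.

(b) By continuity, choose $h$ with $1<pm(h)<1/\delta$, and then $\eta\in(0,h)$ with $\lambda<1$. These choices do not depend on $\gamma$, so $J\ge c/\gamma$.

Apply Lemma 7 with $k=\lfloor J/2\rfloor-1$. The first term tends to zero by the strong law of large numbers. The second is zero. The third tends to zero for $T=e^{c/\gamma}$ with $c$ small. ∎

### A.3 Proof of Corollary 2

(a) By (5) below, the load is finite exactly when $\nu(z)>2$, that is, when $z>1$. On $(1,\infty)$ it is continuous and strictly decreasing from $\infty$ to 0, by dominated and monotone convergence. It is also proportional to $p$. The claims about $z_*(p)$ follow.

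(b) Take $e^{cd}$ unit vectors in $\mathbb R^d$ at mutual distances greater than 1. Give each program of the reset instance an independent uniform tag from this set, and embed it as $(\text{tag},\mu)$. The filter rejects nothing until two tags coincide. Within $T$ rounds this has probability at most $(T+1)^2e^{-cd}$. It therefore suffices to treat the unfiltered queue, $p=1$.

For the empirical mean, apply Theorem 1(b).

For UCB we may assume $T\ge L$, since $\tau\ge L$. Then $\beta=2\sqrt{\log T}\to\infty$. Take $h=\beta/2$ and $\eta=\beta/4$. Eventually $J=L$, $\mathbb P(Z_t\ge2)\ge3/4$, and
$$m(\beta/4)\le64+\sum_{n>64}e^{-n\beta^2/128}\le65.$$
So $\lambda\le1/2$. Lemma 7 with $k=\lfloor L/2\rfloor-1$ gives $\mathbb P(\tau\le T)\le o(1)+T2^{1-L/2}$. ∎

### A.4 Proof of Theorem 3

Here $\varepsilon>0$ is an arbitrarily small constant, unrelated to the $\varepsilon$-Net. Constants may depend on $\varepsilon,z,B,\delta$. Write $q(n,u)=\mathbb P(F_n>-u)$ and $u_*=\min\{1,u^+\}$.

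**Gaussian estimates.** We use Theorems 1 and 3 of Denisov et al. (2025). For a standard Gaussian walk $S$, $b\ge0$ and $x>z\sqrt b$, the quantity
$$n^{\nu/2}\,\mathbb P\big(x+S_k>z\sqrt{k+b}\ \text{ for all }k\le n\big)$$
has a finite limit. The limit is positive for suitable large $x$ and integer $b$.

Comparison with $(x,b)=(1,0)$ gives an upper bound on $q(n,0)$. Forcing the first $b$ steps to be large gives a lower bound. Thus
$$cn^{-\nu/2}\le q(n,0)\le Cn^{-\nu/2}.\tag{5}$$

Hölder's inequality for the Gaussian likelihood ratio gives, for $0<\alpha<1$,
$$q(n,u')\le q(n,u)^{1-\alpha}\exp\big(n(u'-u)^2/(2\alpha)\big).\tag{6}$$
For $0<u\le1$, apply this at sample size $\min\{n,\lfloor u^{-2}\rfloor\}$. The other values of $u$ are immediate, and we obtain
$$q(n,u)\le C(n^{-1/2}+u_*)^{\nu-\varepsilon}.\tag{7}$$

For $0<u\le1$ and $N=\lceil C/u^2\rceil$, the second factor in (1) is at least $1/2$. Therefore
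$$\mathbb P(F>-u)\ge cu_*^\nu,\qquad g(u)\ge cu_*^{1+\nu}.\tag{8}$$
In particular, $I^z$ is regular. Separating the cases $u_*\le x$ and $u_*>x$ gives, for every $x\in(0,1]$,
$$q(n,u)\le C(n^{-1/2}+x)^{\nu-\varepsilon}+Cx^{-1-\varepsilon}g(u).\tag{9}$$

For $\Delta\le1$, the terms of $b_\Delta$ with $n>\Delta^{-2-\varepsilon}$ sum to $O(1)$ by the Gaussian tail bound. Summing (9) with $x=\Delta$ over the other terms gives $b_\Delta\le\ell+\ell'g$, where
$$\ell=C(1+\Delta^{\nu-2-O(\varepsilon)}),\qquad\ell'=C\Delta^{-3-2\varepsilon}.\tag{10}$$

**Upper bound in (a).** Take $\Delta=\gamma/2$. For small $\varepsilon$ we have $p\ell\to0$. Lemma 6 and (8) give
$$\mathbb E\tau\le C(\gamma^{-3-2\varepsilon}+p^{-1}\gamma^{-1-\nu}).$$
The second term dominates, because $1+a+\nu>3$.

**Upper bound in (b).** Fix a small $\varepsilon'>0$ and take $\Delta=p^{(1-\varepsilon')/(2-\nu)}$. Eventually $\Delta\ge\gamma$. For $\varepsilon\ll\varepsilon'$ we again have $p\ell\to0$.

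Call a round *calm* if it is not stale and the selected program has priority at most $B+1$ both before and after its evaluation. Each program violates the second condition at most $2\#\{n:I_n>1\}$ times, and this count has bounded mean. By (3), with $T=\tau\wedge n$,
$$\mathbb E\,\#\{\text{calm }t\le T\}\ge\tfrac12\mathbb ET-\gamma^{-C}.$$

After the evaluation in a calm round $t$, all old priorities are at most $B+1$. A child with $I_1>B+1$ and $I_2\le1$ is then selected in the next round, after which its priority is again at most $B+1$. This noise event has probability at least $c$.

Put $M=\lceil\Delta/\gamma\rceil+2$. Consider a chain of $M$ consecutive improving children, in which the first $M-1$ have this noise event and the last has $F>-\gamma$. By (8), with conditional probability at least $\pi=(cp\delta)^M\gamma^\nu$, either $\tau<t+M$ or $H_{t+M-1}\ge H_{t-1}+\gamma$.

The first outcome occurs for at most $M$ values of $t\le\tau$. By (2), the second occurs for at most $CM/\gamma$ values in expectation. Hence
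$$\mathbb ET\le\gamma^{-C}+CM/(\gamma\pi).$$
So $\log\mathbb E\tau\le CM\log(1/(p\gamma))$. Letting $\varepsilon'\downarrow0$ gives the claim.

**A bound on ancestry.** For a child of margin $u$, let $\zeta$ be the first $n$ with $I_n<-u$. The child is selected at most $\zeta-1$ times. Uniformly in $u$,
$$\mathbb P(n<\zeta<\infty)\le Cn^{-(\nu-\varepsilon)/2}.\tag{11}$$
For $u\le n^{-1/2}$ this follows from (7). For larger $u$, the event is the intersection of the increasing event $\{F_n\ge-u\}$ and the decreasing event $\{\exists k>n:I_k<-u\}$. The inequalities of Harris and Doob bound its probability by $Cu^{\nu-\varepsilon}e^{-nu^2/8}$, which gives (11).

Call a child *long-lived* if $\zeta>N$, and count the initial program as long-lived. Let $Y_t$ be the number of long-lived programs after round $t$.

*Claim.* Suppose $p(1+N^{1-\nu/2+\varepsilon})\to0$ for some $\varepsilon>0$. Then for small $\gamma$ and any $T\ge2$, with probability at least $1-1/T$,
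$$\Lambda_t\le CY_t\log T\quad\text{for all }t\le T.\tag{12}$$

Indeed, (11) gives $p\,\mathbb E[\zeta-1;\zeta\le N]\le1/2$ for every margin. Define a program's *rank* as its distance to its nearest long-lived ancestor, itself included. Let $N_i$ count the children, born by round $T$, of programs of rank $i$. Such a child has rank $i+1$ exactly when its $\zeta$ is at most $N$. Hence $\mathbb EN_{i+1}\le\frac12\mathbb EN_i$, while $N_0\le T$.

With probability at least $1-1/T$, all ranks are therefore $O(\log T)$. A program's level is at most its depth in the family tree, and (12) follows.

**Lower bound in (a).** Use the reset instance with
$$N=\lceil\gamma^{-2}\rceil,\qquad x=\gamma^{1-2\varepsilon},\qquad T=\lfloor\gamma^{-1+\varepsilon}/(px^{\nu-\varepsilon})\rfloor.$$
The claim applies because $a>2-\nu$. By (9) and (2),
$$\mathbb EY_T\le1+CpTx^{\nu-\varepsilon}+Cx^{-1-\varepsilon}\le C\gamma^{-1+\varepsilon}.$$
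By (12) and Markov's inequality, $\Lambda_T<L$ with probability tending to one. Finally, $T=\gamma^{-(1+a+\nu)+O(\varepsilon)}$.

**Lower bound in (b).** Here $\nu<2$, and $m(h)=h^{\nu-2+o(1)}$ as $h\to0$. For the upper estimate, sum (5) over $n\le h^{-2-\varepsilon}$ and use Gaussian tails beyond. For the lower estimate, take $n=\lfloor h^{-2}\rfloor$, so that (6) gives $m(h)\ge nq(n,-h)\ge cnq(n,0)^{1+\varepsilon}$.

Choose $h$ with $pm(h)=\delta^{-1/2}$. Then $h\to0$, $p=h^{2-\nu+o(1)}$ and $h=\gamma^{a/(2-\nu)+o(1)}$. Put
$$\eta=h\gamma^\varepsilon,\qquad n_0=h^{-2}\gamma^{-\varepsilon},\qquad k=\lceil n_0\gamma^{-\varepsilon}\rceil.$$
Then $J=\gamma^{-1+a/(2-\nu)+\varepsilon+o(1)}$. Gaussian tails give $\sum_{n>n_0}n\,\mathbb P(F_n>h/2)=o(1)$. We bound the three terms of Lemma 7.

*First term.* We have $\mathbb EZ_1^2\le2n_0\,pm(h)+o(1)\le Cn_0$, and $\mathbb EZ_1=\delta^{-1/2}>1$. Doob's inequality bounds this term by $Cn_0/k\to0$.

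*Second term.* Take $x=h^{1-\varepsilon}$ and $N=\lceil x^{-2}\rceil$, so that the claim applies. Stop after round $k$ or when $\Lambda$ first reaches $J/2$. Until then all means lie in $[0,x]$. We count long-lived births according to the current value of $H$.

- If $H\ge-x$, a child is long-lived with probability at most $Cx^{\nu-\varepsilon}$. These births contribute at most $Cpkx^{\nu-\varepsilon}\le\gamma^{-O(\varepsilon)}$.
- Suppose $H\in[-2y,-y)$, where $y=2^ix\le1$ and $i\ge0$. By (7), a child is long-lived with probability at most $Cy^{\nu-\varepsilon}$. By (8), it lifts $H$ above $-y$ with probability at least $cy^\nu$. This range therefore contributes at most $Cy^{-\varepsilon}$.
- By (8), the expected number of births with $H<-1$ is $O(1)$.

So the expected number of long-lived programs is at most $\gamma^{-O(\varepsilon)}$. For small $\varepsilon$, (12) gives $\mathbb P(\Lambda_k\ge J/2)\to0$.

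*Third term.* For $n\le n_0$ we have $n\eta^2\le\gamma^\varepsilon$. Apply (6) with $\alpha=\log^{-2}(1/\gamma)$, and use $y^{1-\alpha}\le\gamma^{-4\alpha}(y+\gamma^4)$. Uniformly in $n\le n_0$,
$$\mathbb P(F_n>h-\eta)\le(1+o(1))\big(\mathbb P(F_n>h)+\gamma^4\big).$$
Since $n_0\le\gamma^{-3}$, this gives $m(h-\eta)=(1+o(1))m(h)$. Hence $\lambda\to\sqrt\delta<1$.

Lemma 7 now gives $\mathbb P(\tau\le e^{cJ})\to0$. Let $\varepsilon\downarrow0$. ∎

### A.5 Proof of Theorem 4

In this subsection the priority is $I^{\rm SE}$, and constants depend only on $K$.

**Lemma 8 (Persistence of the Student statistic).** Suppose $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le K$. For $n\ge1$ and $u\ge0$,
$$\frac cn\le\mathbb P(F_n>-u)\le C\Big(\frac1n+u_*^2\Big),\qquad\mathbb P(F>-u)\ge cu_*^2.$$

*Proof.* Put $x_i=\xi_i+u$ and
$$S_n=\sum_{i\le n}x_i,\qquad V_n=\sum_{i\le n}x_i^2,\qquad Q_n=S_n^2-V_n.$$
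For $n\ge2$ we have the identity
$$\bar x_n^2-\frac{\hat s_n^2}n=\frac{Q_n}{n(n-1)}.$$
So $I_n(x)>0$ exactly when $S_n>0$ and $Q_n>0$. Also $Q_1=0$ and $Q_{n+1}=Q_n+2S_nx_{n+1}$.

Let $\zeta$ be the first $n$ with $I_n(x)\le0$, and let $q_n=\mathbb P(\zeta>n)=\mathbb P(F_n>-u)$. On $\{\zeta>n\}$, the condition $Q_{n+1}>0$ forces $x_{n+1}>-S_n/2$, and hence $S_{n+1}>0$. Therefore $\tilde Q_n=Q_n\mathbf 1\{\zeta>n\}$ satisfies
$$\tilde Q_{n+1}=(Q_n+2S_nx_{n+1})^+\,\mathbf 1\{\zeta>n\}.\tag{13}$$
It is a nonnegative submartingale. Its mean $M_n$ is nondecreasing, and $M_2=2(\mathbb Ex_1^+)^2\ge c$.

In Steps 1–3, all sample sizes are at most $c_0/u^2$, for a small constant $c_0$.

*Step 1: $q_n\le CM_n/n$ for $n\ge2$.* By the Paley–Zygmund inequality, a sum of $j$ copies of $\xi$ is at most $-c_1\sqrt j$ with probability at least $c_1=1/(64K)$. Take $c_0=c_1^2/4$, and choose $r$ with $(1-c_1)^r\le1/4$.

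For $n\ge r$, take $r$ disjoint blocks of length $\lfloor n/r\rfloor$ in $(n,2n]$. With probability at least $3/4$, independently of the first $n$ steps, $S$ drops by more than $\alpha\sqrt n$ over some block. Here $\alpha=c_1/(4\sqrt r)$.

Now suppose that $\zeta>2n$ and $\max_{k\le2n}\tilde Q_k\le\alpha^2n$. Then
$$\sqrt{V_k}<S_k\le\sqrt{V_k}+\alpha\sqrt n\qquad(n\le k\le2n).$$
Since $V$ is nondecreasing, no such drop occurs. Doob's inequality therefore gives
$$q_{2n}\le\frac{q_n}4+\frac{M_{2n}}{\alpha^2n}.$$
Multiply by $2n$ and iterate along powers of two. Monotonicity of $q_n$ and $M_n$ extends the bound to all $n$.

*Step 2: $\mathbb E[S_n^2;\zeta>n]\le CM_n$.* Step 1 gives $\mathbb E[\zeta\wedge n]\le CM_n\log(2n)$. Apply Cauchy–Schwarz, and Wald's second identity for the centered sums of $x_i^2$:
$$\mathbb E[V_n;\zeta>n]\le2nq_n+\sqrt{Cq_n\,\mathbb E[\zeta\wedge n]}\le CM_n.$$
Now use $S_n^2=Q_n+V_n$.

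*Step 3: $M_n\le C$.* Let $S^*=\max_{n\le k\le2n}|S_k|$ and $x^*=\max_{n<k\le2n}|x_k|$. Steps 1 and 2 and Doob's inequality give $\mathbb E[(S^*)^2;\zeta>n]\le CM_n$. The fourth moment gives $\mathbb E(x^*)^2\le C\sqrt n$.

In (13), the drift of step $k+1$ is $2uS_k$. Taking the positive part matters only at time $\zeta$, where it adds at most $2S^*x^*$. Since $x^*$ is independent of $\{\zeta>n\}$,
$$\begin{aligned}M_{2n}-M_n&\le2\,\mathbb E[S^*(un+x^*);\zeta>n]\\&\le C\sqrt{M_nq_n}\,(un+n^{1/4})\le CM_n\big(u\sqrt n+n^{-1/4}\big).\end{aligned}$$
The last factor has a bounded sum over the powers of two below $c_0/u^2$. Since $M_2\le4$, we get $M_n\le C$, and so $q_n\le C/n$. For larger $n$, monotonicity gives $q_n\le Cu_*^2$.

*Step 4: the lower bound.* It suffices to take $u=0$. By (13) and Steps 2 and 3,
$$\mathbb E\tilde Q_{n+1}^2\le\mathbb E\tilde Q_n^2+4\,\mathbb E[S_n^2;\zeta>n]\le\mathbb E\tilde Q_n^2+C.$$
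Thus $q_n\ge M_n^2/\mathbb E\tilde Q_n^2\ge c/n$ for $n\ge2$, and $q_1\ge q_2$.

*Step 5: survival.* Let $P$ be the projection that centers a vector in $\mathbb R^n$. Then $\hat s_n/\sqrt n=\|Px\|/\sqrt{n(n-1)}$, and $\|Pe_i\|=\sqrt{(n-1)/n}$. Raising one reward by $t$ therefore changes the standard error by at most $t/n$, while it raises the mean by $t/n$. So $I^{\rm SE}$ is nondecreasing in each reward, and (1) applies.

For $0<u\le1$, take $N=\lceil36/u^2\rceil$. Doob's inequality gives
$$\mathbb P\big(\sup_{n\ge N}|\bar\xi_n|>u/3\big)+\mathbb P\big(\sup_{n\ge N}\hat s_n^2>Nu^2/9\big)\le\frac{18}{Nu^2}\le\frac12.$$
By (1) and Step 4, $\mathbb P(F>-u)\ge c/N\ge cu^2$. Larger $u$ follow by monotonicity. ∎

We now check the hypotheses of Lemma 6. The bounds $\mathbb E\bar\xi_n^4\le4K\sigma^4/n^2$ and $\mathbb E\hat s_n^4\le4K\sigma^4$ give its moment condition. A program with $\sigma_\theta=0$ has $b_\Delta=0$ and $g(u)=u^+$. For any other program, first rescale so that $\sigma_\theta=1$.

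Let $u\ge0$ and $W_n=\xi_1+\dots+\xi_n$, and let $\zeta$ be as in the last proof. Expanding fourth powers and using $\mathbb EW_{k\wedge\zeta}^2=\mathbb E[k\wedge\zeta]$, we get
$$\mathbb EW_{n\wedge\zeta}^4\le C\sum_{k<n}\mathbb E[W_k^2+1;\zeta>k]\le Cn\,\mathbb E[n\wedge\zeta]\le Cn\big(\log(2n)+nu_*^2\big).$$
Since $I_n\le W_n/n$, Markov's inequality gives
$$\mathbb P(F_n>-u,\ I_n>\Delta)\le\frac C{\Delta^4}\Big(\frac{\log(2n)}{n^3}+\frac{u_*^2}{n^2}\Big).$$

Sum this over $n>\lceil\Delta^{-2}\rceil$, and use Lemma 8 for the remaining $n$. The bounds are continuous in $u$, so they also hold for the event $\{F_n\ge-u\}$. For $u<0$, use $b_\Delta(u)\le b_\Delta(0)$. In the original units,
$$b_\Delta(u)\le C\log\Big(2+\frac{\sigma_\theta}\Delta\Big)+C\,\frac{\min\{\sigma_\theta,u^+\}^2}{\Delta^2},\qquad g(u)\ge c\,u^+\frac{\min\{\sigma_\theta,u^+\}^2}{\sigma_\theta^2}.$$

Take $\Delta=\gamma/2$. The second term in the bound on $b_\Delta$ is at most $C$ when $u\le\Delta$, and at most $C\sigma^2g(u)/\Delta^3$ otherwise. So (4) applies with
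$$\ell=C\log(\sigma/\gamma),\qquad\ell'=C\sigma^2/\gamma^3,\qquad g_*=c\gamma^3/\sigma^2.$$
This is the first bound of the theorem.

The failure probability of $\hat\theta$ equals $\mathbb ER_T/T$. If $\sigma/\gamma\le T$, the second bound follows by substituting $p=1/\log^2T$. Otherwise $B\sigma^2/\gamma^3>T^3$, and the bound is trivial. ∎

### A.6 Proof of Proposition 5

Use the levels $0,\dots,L$ from A.1, starting at level 0. Each proposal $i$ has an independent label $X_i$, equal to $+1$ with probability $\delta$ and to $-1$ otherwise. Its level is its parent's level plus $X_i$, clipped to $[0,L]$. Assumption 1 holds. Changing $X_i$ affects only the means in the subtree of $i$, each by at most $4\gamma$.

Let $T$ be the stated budget and put $n_0=\lceil c_1/(\gamma^2\log(1/\gamma))\rceil$. For the analysis, reveal $X_i$ just before the $n_0$-th evaluation in the subtree of $i$, taking ancestors first. Call these labels *early*. Reveal the remaining, *late*, labels one at a time after the run.

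**Labels are nearly uninformed when revealed.** Given the observations and all other labels, the odds of $X_i=+1$ are $\frac\delta{1-\delta}e^{G}$, where
$$G=\sum_sd_s\xi_s\pm\tfrac12\sum_sd_s^2.$$
The sums have fewer than $n_0$ terms, and the $d_s$ are predictable with $|d_s|\le4\gamma$. The exponential martingale bound gives $\mathbb P(e^G>2)\le T^{-3}$ when $c_1$ is a small absolute constant.

Given the observations and the labels revealed so far, the probability of $X_i=+1$ is thus at most $2\delta+\mathbb P(e^G>2\mid\text{past})$. By Markov's inequality and a union bound, all these conditional probabilities are at most $3\delta$, except on an event of probability $o(1)$.

We can therefore construct labels $\tilde X_i$ that equal $+1$ with conditional probability exactly $3\delta$ when revealed, and satisfy $\tilde X_i\ge X_i$ outside that event.

**Decomposing the tree.** The programs with early labels, together with the initial program, form a subtree. Each of its leaves accounts for $n_0$ separate evaluations, so it has at most $T/n_0$ leaves.

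Split this subtree into paths as it grows. A program extends its parent's path if the parent currently ends a path, and starts a new path otherwise. There are at most $T/n_0$ paths. The assignment is made before the label is revealed, so each path carries an initial part of an i.i.d. sequence of labels $\tilde X$. The largest prefix sum of such a sequence has mean $3\delta/(1-6\delta)\le6\delta$. The late labels $\tilde X$ are i.i.d. given the final tree.

Since $\mathbb E2^{\tilde X}\le1$, a union bound shows that with probability $1-o(1)$ no segment of a path has sum above $5\log_2T$. The same holds for every descending segment of late labels.

Reaching level $L$ requires a descending route with label sum at least $L$. Such a route consists of a segment of one path, then prefixes of distinct other paths, and then a late segment. By Markov's inequality, its probability is at most
$$o(1)+\frac{6\delta T/n_0}{L-10\log_2T}.$$
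This is below $1/2$ when $c/c_1$ and $\gamma$ are small. ∎
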